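# Additive hardness and a splitting of nets for packing Steiner trees in planar graphs

Claude

*Autonomous unpublished manuscript*

In global routing, one Steiner tree is chosen for each net so as to minimize the excess capacity that must be added to every edge. We show that this minimum is hard to locate closely, even on a square grid with uniform capacity $W$. For all fixed $W\ge t$ with $t$ above an absolute constant, and nets with at most $t$ terminals, it is NP-hard to tell whether the minimum excess is zero or of order at least $\sqrt t/(\log t)^{3/2}$. We also show that, in relative terms, large nets cost only a constant factor. On any planar graph, the integrality gap for arbitrary nets is within an absolute constant factor of the gap for two-terminal nets on the same graph.

**Keywords:** Steiner tree, packing, global routing, hardness of approximation, integrality gap.

## 1. Introduction

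In this paper, we ask how closely the optimum of a Steiner tree packing problem can be bracketed when the graph is a grid or, more generally, planar. We use the model of Chopra [5].

Let $G=(V,E)$ be an undirected graph with positive integer capacities $c_e$. A *netlist* is a family of node sets $N_1,\dots,N_k$, called *nets*, whose members are *terminals*. A *routing* $\Gamma$ assigns to net $i$ a tree $T_i$ containing $N_i$. The *traffic* $U(\Gamma,e)$ is the number of these trees that contain $e$, and the *load* on $e$ is $\max\{0,U(\Gamma,e)-c_e\}$. The *minimum excess capacity* is

$$u^*=\min_\Gamma\ \max_{e\in E}\ \max\{0,\,U(\Gamma,e)-c_e\}. \tag{1.1}$$

Finding $u^*$ is the first stage of unconstrained global routing. The second stage, which minimizes wire length, plays no role here.

A *fractional routing* is a vector $x\ge0$ such that

$$\sum_{e\in\delta(X)}x_{i,e}\ge1\quad\text{for every cut }\delta(X)\text{ separating two terminals of net }i. \tag{1.2}$$

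It is *legal* if $\sum_i x_{i,e}\le c_e$ for all $e$. This is the weakest of the LP-relaxations ranked in [5]. The strongest is the explicit one, in which each net takes a convex combination of trees.

On the grid instances in [5], a packing heuristic and a partition bound always located $u^*$ to within two, and better heuristics were proposed as a way to close the remaining gap. It is natural to ask whether any efficient pair of bounds can be guaranteed to stay this close.

Exact routing in grids is NP-hard (see Kramer and van Leeuwen [12] and Karp et al. [10]), but this does not exclude a small additive error. For uniform capacity $W$, the randomized rounding of Raghavan and Thompson [19] turns a legal solution of the explicit relaxation into a routing with load $O(\sqrt{W\log|E|}+\log|E|)$. Rabani [18] obtained a constant factor estimate for two-terminal nets on the uniform grid. The strong hardness results of Andrews et al. [1] use nonplanar graphs. For unbounded nets the explicit relaxation is itself hard [5,9]. That difficulty disappears when the number of terminals is bounded, since minimum Steiner trees can then be found in polynomial time [6].

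Our main result is that no additive constant can be guaranteed unless P = NP. With the capacity $W$ and a sufficiently large bound $t\le W$ on the net size both fixed, an error of order $\sqrt t/(\log t)^{3/2}$ is unavoidable on the uniform square grid. We know of no earlier hardness result with a growing gap in this setting. The square root comes from discrepancy, as in the hardness theorem of Charikar et al. [3] for set systems. The added difficulty is that a tree need not make one global choice, because it can change its shape locally using the excess capacity.

Our second result concerns relative error. In a planar graph, each net can be split into a chain of two-terminal nets at the cost of a constant factor in its fractional traffic. The closest earlier work is on thin trees, beginning with the planar case in Oveis Gharan and Saberi [17]. The existence of such a chain can also be deduced by combining edge splitting with two recent preprints, on the strong thin tree conjecture [16] and the planar embedding conjecture [15]. We give a short direct proof that uses neither.

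In section 2, we prove the hardness result. In section 3, we split nets and compare integrality gaps. In section 4, we state the limits of these results.

Logarithms are natural unless a base is shown. All constants hidden in $O(\cdot)$ are absolute.

## 2. Hardness of approximating the minimum excess capacity

THEOREM 2.1

There are absolute constants $\kappa>0$ and $t_0$ such that, for all fixed integers $W\ge t\ge t_0$, it is NP-hard to distinguish between

$$u^*=0\qquad\text{and}\qquad u^*\ge \kappa\,\frac{\sqrt t}{(\log t)^{3/2}}$$

for instances in which $G$ is a square grid, every edge has capacity $W$, and every net has at most $t$ terminals.

The proof is a reduction from planar satisfiability and is divided into five propositions. A variable is represented by many nets, each with two natural trees. We place the terminals so that, in any routing of small load, most of these nets must make coordinated choices.

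### 2.1. UNIFORM CAPACITIES

We first show that we may work with unequal capacities.

PROPOSITION 2.1.1

Suppose $c_e\le W$ for all $e$. Raise each capacity to $W$, and add $W-c_e$ nets consisting of the two ends of $e$. Then $u^*$ is unchanged.

*Proof*

Routing each added net on its own edge shows that $u^*$ does not increase.

Conversely, consider the routings of the new instance with traffic at most $W+u$ in which the added nets use paths. Choose one with as many added nets as possible on their own edges. Suppose a net added for $e$ uses a different path $P$. Then $e$ has traffic $W+u$, since otherwise we could move the net to $e$. Hence $e$ lies in the tree $T$ of some net that was not added for $e$.

Replace $P$ by $e$, and replace $T$ by a minimal tree for its net inside $(T-e)\cup P$. No traffic increases and more added nets use their own edges, a contradiction. Thus all added nets use their own edges. Deleting them leaves traffic at most $c_e+u$. □

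### 2.2. A SIGN PATTERN

Let $n$ be a power of 4 and let $m=16\sqrt n$. A *site* is a pair $f=(a,j)$ with $1\le a,j\le m$. It lies in column $a$ and row $j$, and sites are adjacent as in a grid.

A *field* $s$ assigns a sign $\pm1$ to every site. Let $\partial s$ be the number of adjacent pairs of sites on which $s$ differs. The *majority* of $s$ on a set of sites is its more frequent sign there, with $+1$ in case of a tie. When no set is named, we mean the set of all sites.

Let $A$ and $B$ be disjoint index sets of size $n$. A *pattern* is a family of fields $v_i$, $i\in A\cup B$, such that

$$\sum_{i\in A}v_i(f)=\sum_{i\in B}v_i(f)\quad\text{for every site }f. \tag{2.1}$$

Thus $\sum_i v_i(f)s_i(f)=0$ whenever the fields $s_i$ are constant, with one sign on $A$ and the other on $B$. We need a robust converse.

PROPOSITION 2.2.1

There is an $\varepsilon>0$ such that, for every sufficiently large $n$, some pattern has the following property. Let $D\le\varepsilon\sqrt n/(\log n)^{3/2}$, and let $s_i$, $i\in A\cup B$, be fields with

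$$\sum_i\partial s_i\le Dm^2,\qquad \Big|\sum_i v_i(f)s_i(f)\Big|\le D\quad\text{for every }f. \tag{2.2}$$

Then more than $9n/10$ of the fields $s_i$, $i\in A$, have the same majority.

*Proof*

Identify each of $A$ and $B$ with $\mathbb Z_n$. Since $m^2=256n$, we can assign shifts $\tau(f)\in\mathbb Z_n$ to the sites so that each shift occurs 256 times. At site $f$, the *partner* of $i\in A$ is the element $i'=i+\tau(f)$ of $B$. Choose the signs $v_i(f)$, $i\in A$, independently and uniformly, and put $v_{i'}(f)=v_i(f)$. Then (2.1) holds.

For $z\in\{-1,0,1\}^{A\cup B}$, let $|z|$ be the number of nonzero entries, and define

$$Y_z(f)=\sum_{i\in A\cup B}z_iv_i(f)=\sum_{i\in A}(z_i+z_{i'})\,v_i(f).$$

The squares of the coefficients in the last sum add up to at most $2|z|$. A *dyadic square* is the set of all sites or a square obtained from it by repeated quartering. We show that two properties hold with probability tending to one.

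*First property.* For every dyadic square $Q$, of side $r$, and every $z$,

$$\sum_{f\in Q}|Y_z(f)|\le 2r^2\sqrt{|z|}+5r|z|\sqrt{\log n}. \tag{2.3}$$

To see this, fix $Q$, a vector $z\ne0$ and signs $\eta_f$, $f\in Q$. Let $\lambda^2=4|z|r^2(r^2+5|z|\log n)$, so that $\lambda$ is at most the right side of (2.3). Hoeffding's inequality gives

$$\Pr\Big[\sum_{f\in Q}\eta_fY_z(f)>\lambda\Big]\le\exp\Big(-\frac{\lambda^2}{4|z|r^2}\Big)=e^{-r^2}n^{-5|z|}.$$

There are $2^{r^2}$ choices of $\eta$, at most $512n$ dyadic squares, and at most $(4n)^l$ vectors with $|z|=l$. So (2.3) fails somewhere with probability at most $512n\sum_{l\ge1}(4n^{-4})^l$, which tends to zero.

*Second property.* If $z\in\{-1,1\}^{A\cup B}$ takes each sign at least $n/10$ times on $A$, then

$$\sum_f|Y_z(f)|\ge m^2\sqrt n/800. \tag{2.4}$$

For such a $z$, each element of $B$ agrees in sign with at least $n/10$ elements of $A$. Hence at least $n/20$ shifts have at least $n/20$ agreeing pairs of partners. So at $m^2/20$ or more sites, $Y_z(f)$ is twice a sum of at least $n/20$ independent signs.

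A sum of $l$ independent signs takes any given value with probability at most $l^{-1/2}$. At each of these sites we therefore have, for large $n$,

$$\Pr\big[\,|Y_z(f)|<\sqrt n/10\,\big]\le\frac{\sqrt n/20+1}{\sqrt{n/20}}<\frac12 .$$

Different sites are independent. By Hoeffding's inequality, the probability that fewer than a quarter of these sites have $|Y_z(f)|\ge\sqrt n/10$ is at most $e^{-m^2/160}=e^{-1.6n}$. There are at most $4^n$ vectors $z$, and $4^ne^{-1.6n}\to0$. This gives (2.4).

Now fix a pattern with both properties and fields satisfying (2.2). We compare the fields with their majorities at all scales, in the manner of the coarse graining used for random field Ising models [8]. Let $s_i(Q)$ be the majority of $s_i$ on $Q$, and let $z^0_i$ be its overall majority. If $Q$ is a quarter of the dyadic square $Q'$, put $z^Q_i=(s_i(Q)-s_i(Q'))/2$. Then

$$s_i(f)=z_i^0+2\sum_{Q\ni f}z^Q_i, \tag{2.5}$$

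where the sum is over dyadic squares of side less than $m$.

Suppose $Q$ has side $r$ and $z_i^Q\ne0$. Then $s_i$ takes each sign at least $r^2/2$ times on $Q'$. We claim that it differs on at least $r/4$ adjacent pairs inside $Q'$. If each sign fills a row of $Q'$, then every column contains such a pair. Otherwise some sign fills no row. That sign occurs in at least $r/4$ rows, and each of them contains such a pair. Since $Q'$ has four quarters, (2.2) yields

$$\sum_{Q\text{ of side }r}|z^Q|\le16Dm^2/r.$$

There are $m^2/r^2$ squares of side $r$. By (2.3) and the Cauchy–Schwarz inequality,

$$\sum_{Q\text{ of side }r}\ \sum_{f\in Q}|Y_{z^Q}(f)|\le 8m^2\sqrt{Dr}+80Dm^2\sqrt{\log n}.$$

We sum over $r=1,2,4,\dots,m/2$. For large $n$ there are $\log_2m\le\log n$ terms, and $\sum_r\sqrt r\le3\sqrt m$. Using (2.5) and the second part of (2.2), we obtain

$$\sum_f|Y_{z^0}(f)|\le m^2\Big(D+48\sqrt{Dm}+160D(\log n)^{3/2}\Big)\le m^2\sqrt n\,\big(161\varepsilon+192\sqrt\varepsilon\big).$$

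For small $\varepsilon$ this is less than the right side of (2.4). Hence $z^0$ takes one of the signs fewer than $n/10$ times on $A$. □

### 2.3. THE CONSTRUCTION

Let $n$ be the largest power of 4 with $256n+4\le t$. Fix a pattern as in proposition 2.2.1. It depends only on $t$.

THE FORMULA

Satisfiability is NP-complete for formulas with at most three literals per clause and a planar variable–clause incidence graph (Lichtenstein [14]). We may assume that each clause has two or three literals on distinct variables. We may also assume that each variable occurs at most three times, since a variable with more occurrences can be replaced by a cycle of copies, each implying the next.

Draw the incidence graph in a grid of polynomial size, with its edges as internally disjoint grid paths (Valiant [20]). Replacing a literal $\ell$ in a clause by a new variable $y$, and adding the clause $\neg y\vee\ell$, preserves satisfiability and inserts two nodes into an edge. By repeating this, we may assume that every edge of the drawing has length at most two.

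TILES

Each variable gets a *tile*, a translate of the grid on $\{0,\dots,2m\}^2$. Its bottom side is the *base*, and $(0,0)$ is its *root*. For $0\le a\le m$, the vertical path from $(2a,0)$ to $(2a,2m)$ is the *rail* $R_a$. A rail is even or odd according to $a$.

The site $(a,j)$ has a lower *pin* $(2a-1,2j-1)$ and an upper pin $(2a-1,2j)$. The two horizontal edges at a pin are its *spokes*. One leads to $R_{a-1}$ and the other to $R_a$.

The tile has one net for each $i\in A\cup B$. Net $i$ contains the root and one pin of every site $f$, namely the upper pin if $v_i(f)=1$ and the lower pin otherwise. By (2.1), each pin belongs to the same number $p$ of nets from $A$ as from $B$. Its two spokes get capacity $\max\{p,1\}$. Rail edges get capacity $n$, and base edges get capacity $2n$.

The *even comb* of a net consists of the base, the even rails, and the spokes joining the pins of the net to those rails. The *odd comb* is defined in the same way. The value *true* is represented by even combs on $A$ and odd combs on $B$. The value *false* is represented by the opposite choice.

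PORTS

Each occurrence of the variable gets a *port* above some column $a$. We take $a$ even for a positive occurrence and odd for a negative one.

The rails $R_{a-1}$ and $R_a$ are each continued upward by one *extension* edge of capacity $n$. The node $(2a-1,2m+1)$ is the *port node*, and it is added to all nets of $A$. The horizontal edge on its right has capacity $n$. The horizontal edge on its left is the *gate*. When the combs of $A$ are extended to the port node, they use the gate exactly if the literal is false.

RINGS

Magnify the drawing by a sufficiently large constant multiple of $m$, and put each tile at the position of its variable. Lead the at most three curves that end there around the tile, without crossings, to ports in columns near $m/4$, $m/2$ and $3m/4$.

Thicken the curves of each clause to a tree-shaped corridor of unit squares whose end squares rest on the gates. The boundary of this corridor is a cycle, the *ring* of the clause. Each ring has length $O(m)$. The rings are pairwise node disjoint, and they meet the tiles and ports only in their gates.

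Let the clause have $q\in\{2,3\}$ literals. All edges of its ring, including the gates, get capacity $(q-1)n$. Deleting the gates leaves $q$ paths, and we choose an interior node on each. We add $(q-1)n$ *clause nets*, each consisting of these $q$ nodes.

Finally, $G$ is a square grid containing all tiles and rings. Every edge not yet given a capacity gets capacity 1 and is called *weak*. The instance has polynomial size. Every net has at most $m^2+4\le t$ terminals, and every capacity is at most $2n\le W$.

PROPOSITION 2.3.1

If the formula is satisfiable, then $u^*=0$.

*Proof*

Route the nets of each tile on the combs given by a satisfying assignment, extended to the port nodes. This respects the capacities of the bases, rails, spokes and ports.

In each clause, choose a true literal. For each of the other $q-1$ gates, route $n$ clause nets on the ring minus that gate. Such a gate carries $(q-2)n$ clause nets and at most $n$ tile nets. Every other ring edge carries only the $(q-1)n$ clause nets. □

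### 2.4. ROUTINGS WITH SMALL LOAD

Fix an arbitrary routing with maximum load $u$, and put $b=u+1$. Throughout this subsection we assume that

$$b\le\varepsilon'\sqrt n/(\log n)^{3/2}, \tag{2.6}$$

where $\varepsilon'$ is a sufficiently small absolute constant. A weak edge carries at most $b$ nets.

Direct the tree of each tile net toward its root. The *first edge* of such a net at one of its pins is the edge leaving that pin. A use of a spoke by any net is *stray* unless the pin of that spoke is a terminal of the net and the spoke is its first edge there. In particular, a spoke directed from a rail to a pin is a stray use.

Consider a pin belonging to $2p$ nets. Its two vertical edges are weak, so at least $2p-2b$ of these nets have a spoke as their first edge. Each spoke carries at most $p+b$ nets. Therefore

$$\text{the two spokes of a pin have at most }4b\text{ stray uses in total.} \tag{2.7}$$

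PROPOSITION 2.4.1

Each tile can be assigned a parity $\sigma$ so that the following hold for each of its rails $R$.

(i) Only $O(bm)$ nets that do not belong to the tile use all of $R$.

(ii) If $R$ does not have parity $\sigma$, at most $n/10+O(bm)$ nets of $A$ use all of $R$.

*Proof*

Identify even with $+1$ and odd with $-1$. For a net $i$ of the tile, put $s_i(f)=1$ if its first edge at site $f$ is the spoke to the even rail, and $s_i(f)=-1$ otherwise. Of the $2p$ nets at a pin, at most $p+b$ have sign $+1$ and at most $p+3b$ have sign $-1$. Their signs thus add up to at most $6b$ in absolute value. Subtracting the sums for the two pins of a site gives

$$\Big|\sum_i v_i(f)s_i(f)\Big|\le12b. \tag{2.8}$$

We next bound $\sum_i\partial s_i$. A *segment* of net $i$ is a component, possibly a single node, of the intersection of $T_i$ with a rail. It is *loose* if it misses the base.

The node of a loose segment that is nearest to the root in $T_i$ is left by an edge outside the rail. This edge is a stray use of a spoke, a weak edge, or an extension. Distinct loose segments of a net give distinct edges. There are at most $8bm^2$ stray uses in the tile by (2.7), there are $O(m)$ weak edges at the rails, and there are at most six extensions. Since $n\le m^2$, the nets of the tile have $O(bm^2)$ loose segments altogether.

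Let $f=(a,j)$. Call the pair $(i,f)$ *faulty* if either

- the first edge of net $i$ at $f$ is weak, or
- a loose segment of net $i$ on $R_{a-1}$ or $R_a$ has its lowest node at height $2j-1$ or $2j$.

There are $O(bm^2)$ faulty pairs.

The *level edges* of $f$ are the edges of $R_{a-1}$ and $R_a$ between heights $2j-2$ and $2j-1$. If $(i,f)$ is not faulty, then net $i$ uses the level edge on the rail to which its first edge leads. The two level edges have total traffic at most $2n+2u$. So if $F(f)$ nets are faulty at $f$, then

$$\text{the level edges of }f\text{ have at most }2u+F(f)\text{ further uses.} \tag{2.9}$$

Call $(i,f)$ *bad* if it is faulty or net $i$ uses both level edges of $f$. By (2.9), there are $O(bm^2)$ bad pairs.

Let $f$ and $f'$ be adjacent sites, and suppose neither $(i,f)$ nor $(i,f')$ is bad. We claim that $s_i(f)=s_i(f')$.

First let the sites be in the same row, so that they share one level edge. If net $i$ uses it, both first edges lead to the common rail. If not, they lead to the two outer rails, which have the same parity.

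Now let $f=(a,j)$ and $f'=(a,j+1)$. The segment reached by the first edge at $f'$ extends down to height $2j$. Since $(i,f)$ is not faulty, this segment continues through a level edge of $f$. Net $i$ uses only one level edge of $f$, so both first edges lead to the same rail. This proves the claim.

It follows that $\sum_i\partial s_i=O(bm^2)$. Together with (2.8), this gives (2.2) with $D=O(b)$. By (2.6) and proposition 2.2.1, more than $9n/10$ of the fields $s_i$, $i\in A$, have a common majority $\sigma$.

Now fix a rail $R$ and a column of sites next to it. Some site $f$ of this column has $F(f)=O(bm)$. A net that uses all of $R$ uses a level edge of $f$, so (i) follows from (2.9).

For (ii), consider a net $i\in A$ with majority $\sigma$ that uses all of $R$. At every site $f$ of the column, either $(i,f)$ is bad or $s_i(f)=-\sigma$. At least $m/2$ rows contain a site where $s_i=\sigma$. Each such row contains a site that is bad for $i$, or two adjacent sites on which $s_i$ differs. Over all nets, there are $O(bm^2)$ occurrences of these two kinds. Hence there are $O(bm)$ such nets $i$. □

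PROPOSITION 2.4.2

If a routing satisfies (2.6), then the formula is satisfiable.

*Proof*

Set a variable to true if its tile has even parity $\sigma$, and to false otherwise. Suppose that all $q$ literals of some clause are false.

Let $H$ consist of the ring of this clause, its ports, and the two rails below each port. Thus $H$ is a cycle with $2q$ pendant paths, each ending on a base. Except at these $2q$ ends, every edge outside $H$ at a node of $H$ is a weak edge or a spoke.

Call a net *exceptional* if it does any of the following:

- it uses a weak edge at a node of $H$;
- it makes a stray use of a spoke at a node of $H$;
- it uses a whole rail of $H$ in a tile to which it does not belong.

The graph $H$ has $O(m)$ nodes. By (2.7) and proposition 2.4.1(i), there are $O(bm)$ exceptional nets.

The tree of a nonexceptional clause net cannot leave $H$. Deleting the gates splits $H$ into $q$ components, each containing one of its terminals. So this tree uses at least $q-1$ gates.

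Next consider a port of the clause, above column $a$, and a nonexceptional net of $A$ in that tile. Follow its directed path from the port node to the root. The path cannot leave $H$ by a weak edge. It cannot leave by a spoke either, since that would be a stray use. It therefore runs down a whole rail of $H$, which must be $R_{a-1}$ or $R_a$ of its own tile.

The literal is false, so $R_a$ does not have parity $\sigma$. By proposition 2.4.1(ii), at least $9n/10-O(bm)$ of these paths run down $R_{a-1}$. Each of them travels along the ring from one end of its gate to the other, and so uses at least one gate.

Adding the traffic on the $q$ gates gives

$$(q-1)^2n+\tfrac{9}{10}qn-O(bm)\le q\big((q-1)n+u\big).$$

Thus $(1-q/10)\,n=O(bm)=O(b\sqrt n)$. Since $q\le3$, this contradicts (2.6). □

If the formula is unsatisfiable, we conclude that $u^*+1>\varepsilon'\sqrt n/(\log n)^{3/2}$. Since $n$ is within a constant factor of $t$, propositions 2.1.1, 2.3.1 and 2.4.2 establish theorem 2.1.

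*Remark 2.4.1*

Take $t=W$. Unless P = NP, no polynomial time lower or upper bound on $u^*$ always has error less than $\kappa\sqrt W/(\log W)^{3/2}$. Unless NP = coNP, the same holds for lower bounds given by polynomial size certificates that can be checked in polynomial time, such as partitions, however much time is spent finding the best certificate.

*Remark 2.4.2*

Every instance of section 2.3 has a legal solution of the explicit relaxation. Let each tile net take each of its combs with weight $1/2$, and let each clause net omit each gate with weight $1/q$. The traffic on a gate is then $n/2+(q-1)^2n/q\le(q-1)n$. The hardness thus persists when such a solution is supplied with the input.

If $t=W$ is taken to be the size of the formula, a random pattern works with probability tending to one, and we obtain a randomized reduction with $|E|=W^{O(1)}$. Rounding the supplied solution as in [19] gives load $O(\sqrt{W\log W})$. In this range, the exponent $1/2$ is therefore best possible for instances that come with such a solution.

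## 3. Splitting nets into pairs

In this section, we show that the size of the nets affects the integrality gap of a planar graph by at most a constant factor. We fix an orientation of the edges and regard a flow as a real vector on $E$.

THEOREM 3.1

There is an absolute integer $\alpha$ with the following property. Let $G$ be planar, and let $x\in\mathbb R_+^E$ satisfy (1.2) for a single net $N$. Then $N$ has an ordering $y_1,\dots,y_p$, and there are unit flows $\varphi_j$ from $y_j$ to $y_{j+1}$, such that

$$\sum_{j=1}^{p-1}|\varphi_j(e)|\le\alpha x_e\quad\text{for every }e\in E. \tag{3.1}$$

### 3.1. TWO PARTITIONS OF A PLANAR GRAPH

We use two known results. There are absolute constants $h\ge1$ and $\beta$ such that the following hold for every connected planar graph with positive edge lengths and every $\Delta>0$.

(a) The nodes can be partitioned into *clusters*, each inducing a connected subgraph of diameter at most $\Delta$, with the following property. For any two nodes at distance at most $\Delta$, their clusters are joined by a path of at most $h$ edges in the graph obtained by contracting the clusters. This is the shortcut partition of Chang et al. [2, definition 1.1 and theorem 1.2].

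(b) There is a random partition of the nodes in which any two nodes of a part are at distance at most $\Delta$, and the ends of an edge of length $\ell$ are separated with probability at most $\beta\ell/\Delta$. This is due to Klein et al. [11] (see also [7]).

The first partition determines the ordering. The second spreads out the flows, by an averaging argument like that of Lee and Naor [13] for Lipschitz extension.

### 3.2. CONSTRUCTING THE FLOWS

*Proof of theorem 3.1*

Assume $|N|\ge2$ and put $\Delta=1/(2h+3)$. Delete the edges with $x_e=0$ and keep the component containing $N$. Split edges into parallel copies, dividing $x_e$ among them, so that $0<x_e\le\Delta$ for all $e$. It suffices to prove (3.1) in this graph.

Let $G^*$ be the planar dual, in which the edge dual to $e$ has length $x_e$ and is oriented from the left face of $e$ to the right face. For a flow $\psi$ in $G$ and a walk $P$ in $G^*$, let $\psi(P)$ be the signed sum of $\psi$ along $P$.

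Let $\psi$ be any unit flow between two terminals. A cycle of $G^*$ corresponds to a minimal cut of $G$, and the value of $\psi$ on the cycle is the net flow across that cut. By (1.2), a cycle of length less than one separates no terminals. Every closed walk decomposes into cycles and edges traversed back and forth. Hence

$$\psi(Z)=0\quad\text{for every closed walk }Z\text{ of length less than }1. \tag{3.2}$$

Apply (a) to $G^*$. Let $S\subseteq E$ be the set of edges whose duals join different clusters. We claim that $S$ connects $N$.

If it does not, some minimal cut disjoint from $S$ separates two terminals. Its dual cycle $Z$ lies in one cluster, and $\psi(Z)=\pm1$ for a unit flow $\psi$ between those terminals. Join a fixed node of the cluster to every node of $Z$ by a shortest path. This writes $Z$ as a sum of closed walks of length at most $3\Delta<1$, which contradicts (3.2).

Choose a tree in $S$ containing $N$, and order the terminals by their first appearance in a tour around the tree. Let $\psi_j$ be the unit flow along the tree path from $y_j$ to $y_{j+1}$. Each edge lies on at most two of these paths. Write $\Psi=(\psi_1,\dots,\psi_{p-1})$. We claim that

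$$\|\Psi(P)\|_1\le2h\quad\text{for every walk }P\text{ in }G^*\text{ of length at most }\Delta. \tag{3.3}$$

By (a), the ends of $P$ are joined by a walk $P'$ of length at most $(2h+1)\Delta$ with at most $h$ edges between different clusters. Since $\Psi$ vanishes outside $S$, we have $\|\Psi(P')\|_1\le2h$. The walks $P$ and $P'$ form a closed walk of length at most $(2h+2)\Delta<1$. So $\Psi(P)=\Psi(P')$ by (3.2), which proves (3.3).

Now apply (b) to $G^*$ and choose a center in each part. For a node $f$ of $G^*$, let $P_f$ be a shortest path from the center of its part to $f$. If the dual of $e$ runs from $f$ to $g$, define

$$\Psi'(e)=\Psi(P_f)+\Psi(e)-\Psi(P_g).$$

Each coordinate of $\Psi'-\Psi$ is a difference of face potentials, and hence a circulation. Thus the $j$th coordinate of $\Psi'$ is again a unit flow from $y_j$ to $y_{j+1}$.

If $f$ and $g$ lie in the same part, then $\Psi'(e)$ is the value of $\Psi$ on a closed walk of length at most $3\Delta$, and so is zero. In every case, (3.3) gives $\|\Psi'(e)\|_1\le6h$. Let $(\varphi_1,\dots,\varphi_{p-1})$ be the expectation of $\Psi'$. Then

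$$\sum_j|\varphi_j(e)|\le 6h\,\beta x_e/\Delta.$$

This is (3.1) with $\alpha=\lceil6h\beta(2h+3)\rceil$. □

### 3.3. A COMPARISON OF INTEGRALITY GAPS

Let $\gamma(G)$ be the least number with the following property: for all positive integer capacities and every netlist with a legal fractional routing, there is a routing with $U(\Gamma,e)\le\gamma(G)c_e$ for all $e$. Define $\gamma_2(G)$ in the same way, allowing only two-terminal nets.

THEOREM 3.3.1

For every planar graph $G$,

$$\gamma_2(G)\le\gamma(G)\le\alpha\,\gamma_2(G).$$

*Proof*

The first inequality is immediate. For the second, take a legal fractional routing and apply theorem 3.1 to each net separately. Replace each net by its pairs of consecutive terminals. The vectors $|\varphi_j|$ form a fractional routing of these pairs that is legal for the capacities $\alpha c_e$.

The pairs can therefore be routed with traffic at most $\alpha\gamma_2(G)c_e$. The union of the routes arising from one original net is connected and contains all its terminals, so it contains a tree for that net. □

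Solutions of the directed, explicit and multi-commodity flow relaxations map to solutions of (1.2) with the same traffic [5]. The upper bound in theorem 3.3.1 thus applies to all four formulations.

*Remark 3.3.1*

Theorem 3.1 fails in general graphs. Let $G$ be $d$-regular and $d$-edge-connected with girth at least $2d$. Take $N=V$ and $x_e=1/d$, and suppose (3.1) holds with $\alpha\le d/2$.

Two nodes are joined by at most one path with fewer than $d$ edges, and this path carries at most half a unit of flow. Hence $\sum_e|\varphi_j(e)|\ge d/2$ for each $j$. Summing (3.1) over the edges gives $(|V|-1)d/2\le\alpha|V|/2\le d|V|/4$, which is false.

## 4. Conclusions and further research

We set out to learn how close efficient lower and upper bounds for global routing can be. On uniform grids, they cannot be guaranteed to lie within an additive constant unless P = NP, whatever formulation or heuristic is used. The constant $t_0$ in theorem 2.1 is large, so the theorem makes no claim about nets as small as those tested in [5]. We also do not know whether the factor $(\log t)^{3/2}$ can be removed.

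Theorem 3.3.1 is a reduction, and we have not bounded $\gamma_2(G)$ for all planar graphs. Chekuri et al. [4] conjectured that planar graphs have a constant integer flow-cut gap, which would give such a bound. By our result, any constant bound on $\gamma_2$ for planar graphs extends to nets of every size, relative to even the weakest of the relaxations.
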